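# A Short Convergence Proof for a Stochastic Trust Region Algorithm with Step Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the main convergence theorem for TRish, the stochastic trust region algorithm of Curtis, Scheinberg, and Shi. The effect of step normalization is bounded by a single square, whose expectation can be read off from the assumptions. No case analysis, conditioning on events, or bound on the expected norm of the stochastic gradient is needed. The argument yields the original contraction factor and limiting optimality gap under weaker conditions on the parameters. It also yields the companion guarantees for diminishing stepsizes, diminishing variance, and general nonconvex objectives. Two exponents in the original statement are corrected, and examples show that the statement is false without these corrections.

## 1 Introduction

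The theory of the stochastic gradient (SG) method rests on a brief calculation. The stepsize is fixed before the gradient is sampled, so the change in a smooth objective is at most a quadratic polynomial in the stochastic gradient. The expectation of this polynomial is then controlled by two moments; see, e.g., [2].

This calculation does not apply directly to the TRish algorithm of Curtis, Scheinberg, and Shi [3], in which the stepsize depends on the sampled gradient through a three-case rule. Their main result [3, Thm. 3.1] states that, under the Polyak-Łojasiewicz (P-L) condition, the expected optimality gap is nevertheless bounded by a sequence that converges linearly to an explicit level. The proof conditions on the three cases and, within each, on the sign of the inner product of the true and stochastic gradients. This leaves a truncated expectation, which a second lemma bounds using the Cauchy–Schwarz and Jensen inequalities and two scalar estimates. Each further noise model requires another version of that lemma.

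Our aim is to show that all of these steps can be replaced by the inequality $4h\,v^Tg\le\|g+hv\|^2$. It restores a quadratic upper bound that holds for every realization of the stochastic gradient, after which one proceeds as for SG. Taking the weight $h$ to be the constant $h_2$ in the statement of the theorem gives the constants of [3]. The entire proof consists of Lemma 3.1 and the few lines that follow Theorem 3.1. As printed, the theorem in [3] has an index shifted by one and a stepsize bound that lacks a factor. We prove the corrected statement, with a larger range of stepsizes, and show in §3.1 that both corrections are necessary.

The analysis of TRish has been revisited before. Curtis and Shi [4] study a second-order extension under a bounded variance assumption. The simplest treatment known to us is that of Bellavia, Morini, and Rebegoldi [1, Lem. 2.1], who remove the conditioning on the sign but still argue separately in the three cases. In the notation of Assumption 3.2 below, their theorems cover either $M_2=1$, or $M_1=0$ with a tighter restriction on the normalization parameters, so they do not recover [3, Thm. 3.1]. Stepsize bounds proportional to $\gamma_2/(\gamma_1^2L)$, like ours, appear in both [1] and [4].

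Two ideas from the wider literature should also be credited. Wang and Johansson [8, App. D.3] observe that TRish is an SG method whose stepsize lies in a known interval. For sample-dependent stepsizes in an interval, the device of trading the inner product for squared norms is used by Vaswani et al. [7] for line searches and by Loizou et al. [6, Thm. 3.8] for Polyak stepsizes. This is the closest precedent for our argument, and it corresponds essentially to $h=1$. That unweighted estimate is too weak to give the theorem of [3], as explained in §3.1. What is added here is the weighted square, with the weight matched to the second moment bound. The scalar recursions that finish our proofs are standard [2, 5] and are also used in [3].

We recall the algorithm in §2, prove the main theorem and its companions in §3, and conclude in §4. Throughout, $\|\cdot\|$ is the Euclidean norm, and results of [3] are numbered as in the arXiv version.

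## 2 Algorithm

Consider the minimization of $f:\mathbb R^n\to\mathbb R$, typically an expectation or a finite sum, using only stochastic estimates of $\nabla f$.

**Algorithm TRish** [3]. Fix $x_1\in\mathbb R^n$ and deterministic sequences with $\alpha_k>0$ and $\gamma_{1,k}>\gamma_{2,k}>0$. For $k\in\mathbb N:=\{1,2,\dots\}$, sample an estimate $g_k$ of $\nabla f(x_k)$ and set

$$
x_{k+1}=x_k-\begin{cases}\gamma_{1,k}\alpha_kg_k&\text{if }\|g_k\|<1/\gamma_{1,k},\\ \alpha_kg_k/\|g_k\|&\text{if }1/\gamma_{1,k}\le\|g_k\|\le1/\gamma_{2,k},\\ \gamma_{2,k}\alpha_kg_k&\text{if }\|g_k\|>1/\gamma_{2,k}.\end{cases}
$$

The only feature of this rule that we use is that

$$
x_{k+1}=x_k-\alpha_kt_kg_k\quad\text{for a random variable}\quad t_k\in[\gamma_{2,k},\gamma_{1,k}].\tag{2.1}
$$

We write $d_k:=\gamma_{1,k}-\gamma_{2,k}$ for the width of the interval, and omit the index $k$ from parameters that are constant.

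## 3 Convergence Analysis

Let $\mathbb E_k$ denote expectation conditioned on the history before $g_k$ is drawn, and let $e_k:=\mathbb E[f(x_k)]-f_*$. The two standing assumptions are those of [3].

**Assumption 3.1.** *The function $f$ is continuously differentiable, $f_*:=\inf f$ is finite, and, for some $L>0$,*

$$
f(y)\le f(x)+\nabla f(x)^T(y-x)+\tfrac12L\|y-x\|^2\quad\text{for all }x,y\in\mathbb R^n.\tag{3.1}
$$

**Assumption 3.2.** *There are $M_1,M_2>0$ such that, for all $k\in\mathbb N$,*

$$
\mathbb E_k[g_k]=\nabla f(x_k)\quad\text{and}\quad\mathbb E_k[\|g_k\|^2]\le M_1+M_2\|\nabla f(x_k)\|^2.\tag{3.2}
$$

Only one lemma is required. For the main theorem, its hypothesis (3.3) is immediate from (3.2).

**Lemma 3.1.** *Under Assumptions 3.1 and 3.2, let $k\in\mathbb N$ and let $p,h>0$ satisfy*

$$
\mathbb E_k[\|g_k\|^2]\le4ph+h^2\|\nabla f(x_k)\|^2.\tag{3.3}
$$

*Then, with $(\alpha,\gamma_1,\gamma_2,d)$ denoting the parameters in iteration $k$,*

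$$
\begin{aligned}
\mathbb E_k[f(x_{k+1})]-f(x_k)\le{}&-\tfrac12\alpha\big[(\gamma_1-hd)+(\gamma_2-\gamma_1^2LM_2\alpha)\big]\|\nabla f(x_k)\|^2\\
&+pd\alpha+\tfrac12\gamma_1^2LM_1\alpha^2.
\end{aligned}\tag{3.4}
$$

*Proof.* Write $v=\nabla f(x_k)$, $g=g_k$, and $t=t_k$, and define

$$
Q:=\frac{\|g+hv\|^2}{4h}=v^Tg+\frac{\|g-hv\|^2}{4h}.
$$

Then $Q\ge0$ and $Q\ge v^Tg$. Since $0\le\gamma_1-t\le d$, it follows that $(\gamma_1-t)v^Tg\le dQ$. Hence, by (2.1) and (3.1),

$$
f(x_{k+1})-f(x_k)\le-\alpha t\,v^Tg+\tfrac12t^2L\alpha^2\|g\|^2\le-\alpha\gamma_1v^Tg+\alpha dQ+\tfrac12\gamma_1^2L\alpha^2\|g\|^2.\tag{3.5}
$$

Expanding the square and using $\mathbb E_k[g]=v$ and (3.3) gives

$$
\mathbb E_k[Q]=\frac{\mathbb E_k[\|g\|^2]+(2h+h^2)\|v\|^2}{4h}\le p+\tfrac12(1+h)\|v\|^2.
$$

Now apply $\mathbb E_k$ to (3.5), use (3.2), and note that $2\gamma_1-(1+h)d=(\gamma_1-hd)+\gamma_2$. ∎

Setting $y=x-\nabla f(x)/L$ in (3.1) gives the familiar bound

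$$
\|\nabla f(x)\|^2\le2L(f(x)-f_*).\tag{3.6}
$$

Together with (3.4), this shows by induction that all expectations below are finite. The bounds on the optimality gap also use the P-L condition [5].

**Assumption 3.3.** *For some $c>0$, one has $2c(f(x)-f_*)\le\|\nabla f(x)\|^2$ for all $x\in\mathbb R^n$.*

### 3.1 P-L Condition and Constant Parameters

We can now prove the main theorem.

**Theorem 3.1.** *Under Assumptions 3.1–3.3, let $h_1,h_2>0$ satisfy*

$$
4h_1h_2\ge M_1\quad\text{and}\quad h_2^2\ge M_2.\tag{3.7}
$$

*Suppose that TRish is run with constant parameters $(\alpha,\gamma_1,\gamma_2)$ such that*

$$
\theta_1:=\tfrac12\big(\gamma_1-h_2(\gamma_1-\gamma_2)\big)>0\quad\text{and}\quad0<\alpha\le\min\left\{\frac1{2c\theta_1},\frac{\gamma_2}{\gamma_1^2LM_2}\right\},\tag{3.8}
$$

*and let $\theta_2:=h_1(\gamma_1-\gamma_2)\alpha+\frac12\gamma_1^2LM_1\alpha^2$. Then, for all $k\in\mathbb N$,*

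$$
\mathbb E[f(x_{k+1})]-f_*\le\frac{\theta_2}{2c\alpha\theta_1}+(1-2c\alpha\theta_1)^k\left(f(x_1)-f_*-\frac{\theta_2}{2c\alpha\theta_1}\right)\xrightarrow{k\to\infty}\frac{\theta_2}{2c\alpha\theta_1}.\tag{3.9}
$$

*Proof.* By (3.2) and (3.7), Lemma 3.1 applies with $(p,h)=(h_1,h_2)$. The first parenthesized term in (3.4) equals $2\theta_1$, and the second is nonnegative by (3.8). Thus,

$$
\mathbb E_k[f(x_{k+1})]-f(x_k)\le-\alpha\theta_1\|\nabla f(x_k)\|^2+\theta_2.\tag{3.10}
$$

With $q:=2c\alpha\theta_1\in(0,1]$, Assumption 3.3 and total expectation give $e_{k+1}-\theta_2/q\le(1-q)(e_k-\theta_2/q)$. Iterating proves (3.9). ∎

The proof is complete. The rest of this subsection compares the statement with earlier ones.

The constants $\theta_1$ and $\theta_2$ are exactly those of [3, Thm. 3.1], where it is assumed that

$$
h_1\ge\tfrac12\sqrt{M_1}\quad\text{and}\quad h_2\ge\tfrac12\sqrt{M_1}+\sqrt{M_2},\tag{3.11}
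$$

and that $\gamma_1/\gamma_2<h_2/(h_2-1)$. Condition (3.11) implies (3.7). The ratio condition forces $h_2\ge1$ and

$$
0<2\theta_1=\gamma_2-(h_2-1)d\le\gamma_2.
$$

The second stepsize bound is printed in [3] as $2\theta_1/(\gamma_1LM_2)$, whereas the proof there requires $2\theta_1/(\gamma_1^2LM_2)$. Since $2\theta_1\le\gamma_2$, condition (3.8) admits the whole corrected range, and it admits the whole printed range when $\gamma_1\le1$. In addition, the exponent in (3.9) is printed as $k-1$. That version follows from (3.9) whenever the initial gap is at least the limiting value. The next two examples show that neither printed expression is valid in general.

**Example 3.1** (the exponent). Let $f(x)=\frac12x^2$ and $x_1=0$, and let $g_k=x_k\pm1$ with equal probabilities. With exponent $k-1$, the bound for $k=1$ would read $\mathbb E[f(x_2)]\le0$. However, $x_2\ne0$ for every choice of parameters.

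**Example 3.2** (the stepsize). Fix any $\gamma_1>1$ and let $f(x)=\frac12x^2$, so that $L=c=1$. Let $g_k=\gamma_1x_k$ with probability $1/\gamma_1$ and $g_k=0$ otherwise. Then (3.2) holds with $(M_1,M_2)=(1,\gamma_1)$. Fix a pair satisfying (3.11). For $\gamma_2$ near $\gamma_1$, the printed conditions allow $\alpha=2\theta_1/\gamma_1^2$, and

$$
e_{k+1}\ge re_k,\quad\text{where}\quad r:=1-\frac1{\gamma_1}+\frac1{\gamma_1}\min_{t\in[\gamma_2,\gamma_1]}(1-\alpha\gamma_1t)^2.
$$

As $\gamma_2\uparrow\gamma_1$, one has $r\to\gamma_1-1>0$, while $1-2\alpha\theta_1\to0$. Choose $\gamma_2$ so that $r^2>1-2\alpha\theta_1$. Then (3.9) fails for $k=2$ and large $|x_1|$, with either exponent. If $\gamma_1>2$, one can also arrange that $r>1$, in which case $e_k\to\infty$ for every $x_1\ne0$.

**Remark 3.1.** If the ratio condition in [3] is read merely as $\theta_1>0$, then $h_2<1$ is also allowed. The same square covers this reading. Inequality (3.5) holds for every $h>0$, and for $h=\sqrt{M_1}+\sqrt{M_2}$ and any pair satisfying (3.11),

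$$
\mathbb E_k[Q]\le\frac{\mathbb E_k[\|g\|^2]+h^2\|v\|^2}{2h}\le\frac{M_1}{2h}+\left(\frac{M_2}{2h}+\frac h2\right)\|v\|^2\le h_1+h_2\|v\|^2.
$$

Therefore, in the notation of Lemma 3.1,

$$
\mathbb E_k[f(x_{k+1})]-f(x_k)\le-\alpha\big(\gamma_1-h_2d-\tfrac12\gamma_1^2LM_2\alpha\big)\|v\|^2+h_1d\alpha+\tfrac12\gamma_1^2LM_1\alpha^2.\tag{3.12}
$$

This gives (3.10), and hence (3.9), throughout the corrected stepsize range of [3].

Theorem 3.1 goes beyond the original in that one may take $h_2=\sqrt{M_2}$ and $h_1=M_1/(4h_2)$. The restrictions on $(\alpha,\gamma_1,\gamma_2)$ then do not involve $M_1$. In particular, for $M_2=1$ every ratio $\gamma_1/\gamma_2$ is admissible, as in [1, Thm. 2.2].

The weight in the square is what permits the full range of parameters. For $M_2>1$, the unweighted estimate behind [6, Thm. 3.8], applied to (2.1), has a negative coefficient on $\|\nabla f(x_k)\|^2$ only if $\gamma_1/\gamma_2<(M_2+1)/(M_2-1)$. The estimate [1, (2.10)] requires $(\gamma_1/\gamma_2)^2<M_2/(M_2-1)$. For $(M_1,M_2)=(4,16)$, these limit the ratio to about $1.13$ and $1.03$, respectively. The theorem in [3] allows any ratio below $5/4$, and Theorem 3.1 allows any ratio below $4/3$.

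### 3.2 P-L Condition and Diminishing Stepsizes

The remaining guarantees of [3] need no further lemmas. Let $\alpha_k=a/(b+k)$ with $a,b>0$, and consider two settings.

**(i)** The pair $(h_1,h_2)$ satisfies (3.11). The parameters satisfy $\gamma_{1,k}=\gamma_1$ and $\gamma_{2,k}=\gamma_1(1-\frac12\eta\alpha_k)$ for some $\eta\in(0,1)$, with $\alpha_1\le\min\{1/\eta,\,1/(\eta h_2+\gamma_1LM_2)\}$. Define

$$
\beta_1:=\tfrac12\gamma_1\quad\text{and}\quad\beta_2:=\tfrac12\gamma_1(\eta h_1+\gamma_1LM_1).
$$

**(ii)** For some $M_3,M_4>0$ and all $k$, one has $\mathbb E_k[\|g_k\|^2]\le M_3\alpha_k^2+M_4\|\nabla f(x_k)\|^2$. Let $h_3\ge\frac12\sqrt{M_3}$ and $h_4\ge\frac12\sqrt{M_3}\,\alpha_1+\sqrt{M_4}$. The pair $(\gamma_1,\gamma_2)$ is constant, with $\gamma_1>h_4d$ and $\alpha_1\le\gamma_2/(\gamma_1^2LM_2)$. Define

$$
\beta_1:=\tfrac12(\gamma_1-h_4d)\quad\text{and}\quad\beta_2:=h_3d+\tfrac12\gamma_1^2LM_1.
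$$

These are the settings of [3, Thms. 3.2 and 3.3], with the stepsize bound in the second corrected and enlarged as in §3.1.

**Theorem 3.2.** *Under Assumptions 3.1–3.3, suppose that (i) or (ii) holds and that $q:=2ac\beta_1\in(1,b+1)$. Then, for all $k\in\mathbb N$,*

$$
e_k\le\frac\nu{b+k},\quad\text{where}\quad\nu:=\max\left\{\frac{a^2\beta_2}{q-1},(b+1)e_1\right\}.
$$

*Proof.* In setting (i), substitute $d_k=\frac12\gamma_1\eta\alpha_k$ into (3.12). In setting (ii), apply Lemma 3.1 with $(p,h)=(h_3\alpha_k,h_4)$, for which $4ph\ge M_3\alpha_k^2$ and $h^2\ge M_4$. Either way, the bound on $\alpha_1$ gives

$$
\mathbb E_k[f(x_{k+1})]-f(x_k)\le-\beta_1\alpha_k\|\nabla f(x_k)\|^2+\beta_2\alpha_k^2.\tag{3.13}
$$

The claim holds for $k=1$. If it holds for $k$, then, with $m:=b+k>q$, Assumption 3.3 yields

$$
e_{k+1}\le\left(1-\frac qm\right)\frac\nu m+\frac{(q-1)\nu}{m^2}=\frac{(m-1)\nu}{m^2}\le\frac\nu{m+1}.\qquad∎
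$$

### 3.3 P-L Condition and Geometrically Decreasing Variance

Lemma 3.1 uses the moment bounds only in iteration $k$, so their constants may vary with $k$.

**Theorem 3.3.** *Under Assumptions 3.1–3.3, suppose that $\mathbb E_k[\|g_k\|^2]\le M_5\zeta^{k-1}+\|\nabla f(x_k)\|^2$ for all $k$, where $M_5>0$ and $\zeta\in(0,1)$. Let $h_6\ge1$ and $4h_5h_6\ge M_5$. Suppose that the parameters are constant, with $\kappa_1:=\frac12(\gamma_1-h_6d)>0$ and $\alpha\le\gamma_2/(\gamma_1^2L)$. Then $e_k\le\omega\rho^{k-1}$ for all $k\in\mathbb N$, where*

$$
\kappa_2:=h_5d+\tfrac12\gamma_1^2LM_5\alpha,\quad\omega:=\max\left\{e_1,\frac{\kappa_2}{c\kappa_1}\right\},\quad\rho:=\max\{1-c\alpha\kappa_1,\zeta\}<1.
$$

*Proof.* We may assume that $f$ is not constant. Then (3.6) gives $c\le L$, so $2c\alpha\kappa_1\le1$. Lemma 3.1 with $(M_1,M_2)=(M_5\zeta^{k-1},1)$ and $(p,h)=(h_5\zeta^{k-1},h_6)$, followed by Assumption 3.3, gives

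$$
e_{k+1}\le(1-2c\alpha\kappa_1)e_k+\alpha\kappa_2\zeta^{k-1}.
$$

If $e_k\le\omega\rho^{k-1}$, as is true for $k=1$, then the right-hand side is at most $(1-c\alpha\kappa_1)\omega\rho^{k-1}\le\omega\rho^k$. ∎

This contains [3, Thm. 3.4], in which $M_3$ should be read as $M_5$ and the condition on $h_6$ as $h_6\ge1+\frac12\sqrt{M_5}$. The rate there has a number $\lambda\ge\sqrt\zeta$ in the maximum defining $\rho$, which is not needed here.

### 3.4 No P-L Condition

Neither (3.10) nor (3.13) relies on Assumption 3.3. Summing them recovers [3, Thms. 3.5 and 3.6], with the stepsize bound in the former amended as in §3.1.

**Theorem 3.4.** *Let Assumptions 3.1 and 3.2 hold.*

*(a) If the parameters are as in Theorem 3.1, with the bound $\alpha\le1/(2c\theta_1)$ omitted, then, for all $K\in\mathbb N$,*

$$
\frac1K\sum_{k=1}^K\mathbb E[\|\nabla f(x_k)\|^2]\le\frac{\theta_2}{\alpha\theta_1}+\frac{f(x_1)-f_*}{K\alpha\theta_1}.
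$$

*(b) In setting (i) or (ii) of §3.2,*

$$
\sum_{k=1}^\infty\alpha_k\mathbb E[\|\nabla f(x_k)\|^2]<\infty\quad\text{and}\quad\frac{\sum_{k=1}^K\alpha_k\mathbb E[\|\nabla f(x_k)\|^2]}{\sum_{k=1}^K\alpha_k}\xrightarrow{K\to\infty}0.
$$

*Proof.* Take total expectations in (3.10) or (3.13), sum over $k\le K$, and use $e_{K+1}\ge0$. The first inequality gives (a). The second gives

$$
\beta_1\sum_{k=1}^K\alpha_k\mathbb E[\|\nabla f(x_k)\|^2]\le e_1+\beta_2\sum_{k=1}^K\alpha_k^2,
$$

and (b) follows since $\sum_k\alpha_k^2<\infty$ and $\sum_k\alpha_k=\infty$. ∎

## 4 Conclusion

The convergence guarantees for TRish have been derived by adding one square to the usual descent inequality for SG. Since only (2.1) was used, they hold for any measurable rule that selects a multiplier in $[\gamma_{2,k},\gamma_{1,k}]$ after seeing the stochastic gradient. For the same reason, they cannot explain the practical advantage of TRish over SG reported in [3]. Such an explanation would have to use the particular way in which the multiplier depends on $\|g_k\|$.
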